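# $\mathbb L_p$-Adaptive Estimation in the Partially Linear Model Under an Arbitrary Convex Constraint on the Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the nonparametric component of a partially linear model whose nonparametric covariate is uniform on a cube and independent of the linear covariates. The design matrix of the linear part is arbitrary, and its coefficient ranges over an arbitrary known convex set. The linear part affects the minimax risk through two numbers only. The first is an effective sample size $N$, equal up to absolute constants to $n$ minus the minimax prediction risk of the linear part. The second is a modulus $\omega$ for the mean level of the function.

For bounded functions and independent sub-exponential noise, we prove an $\mathbb L_p$ oracle inequality, $1\le p\le\infty$, in which $N$ replaces $n$. Its constants do not depend on $n$, the design or the convex set. The estimator adapts over anisotropic Hölder classes, and a matching lower bound holds for Gaussian noise. If the design has rank at most $n/2$, then $\max(2,q)$ moments of the noise suffice to control the $q$-th moment of the loss.

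**Keywords:** adaptive estimation, convex constraint, effective sample size, minimax rate, oracle inequality, partially linear model

## 1. Introduction

Consider the observations

$$Y_i=\beta'U_i+f(T_i)+\zeta_i,\qquad i=1,\dots,n. \tag{1}$$

The $T_i$ are i.i.d., uniform on $[0,1]^{d_2}$ and independent of the noise vector $\zeta$. The $n\times d_1$ matrix $\mathbf U$ with rows $U_i'$ is deterministic and arbitrary; a random matrix independent of $(T,\zeta)$ is handled by conditioning. The parameter $\beta$ belongs to a known nonempty convex set $\mathcal B\subset\mathbb R^{d_1}$. We take $\mathbf U\mathcal B$ closed, since passing to its closure does not change maximal risks under Gaussian noise. The function $f$ belongs to $\mathcal F=\{f:\sup|f|\le1\}$. We write $\bar f=\int f$ and $f^\circ=f-\bar f$.

For a uniform design on $[0,1]^{d_1+d_2}$, (Kouakou & Yodé, 2020) established an $\mathbb L_p$ oracle inequality for $f$ and deduced adaptation over anisotropic Hölder classes. There, $d_1$ and $\beta$ are fixed, $p<\infty$, the power $q$ of the loss is at most 2, and the noise is symmetric with more than $2\max(p,q)$ moments. Without a linear part, anisotropic adaptation is treated in (Goldenshluger & Lepski, 2011), (Nguyen, 2014) and (Lepski, 2015).

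Large linear parts have mostly been studied under sparsity and eigenvalue conditions; see (Müller & van de Geer, 2015), (Zhu, 2017) and (Yu, Levine & Cheng, 2019). For $s$-sparse $\beta$, the last paper bounds the squared $\mathbb L_2$-risk by the usual rate plus $s\log(d_1)/n$. Conditions under which a complex nuisance component costs nothing to first order are given in (Wahl, 2014) and (Gregory, Mammen & Wahl, 2021). These works allow dependence between the two groups of covariates, which we do not.

Here we determine the cost of the linear part, up to constants, for every pair $(\mathbf U,\mathcal B)$. This includes cases where $\mathbf U\beta$ cannot be estimated consistently. For a nonempty closed convex set $\Theta\subset\mathbb R^n$, put

$$N(\Theta)=\inf\Big\{\int_{\mathbb R^n}\big(|\nabla u|^2+\operatorname{dist}^2(y,\Theta)\,u^2\big)dy:\ u\in C_c^\infty,\ \int u^2=1\Big\}. \tag{2}$$

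Up to absolute constants, this is $n$ minus the minimax quadratic risk for a Gaussian mean restricted to $\Theta$ (Proposition 2.8). With $\mathbf 1=(1,\dots,1)'$, define

$$\Theta_{\mathcal B}=\mathbf U\mathcal B+[-1,1]\mathbf 1,\qquad N_{\mathcal B}=N(\Theta_{\mathcal B}),\qquad \omega=\sup\{t\in[0,1]:\operatorname{dist}(t\mathbf 1,\mathbf U(\mathcal B-\mathcal B))\le1\}. \tag{3}$$

Under standard Gaussian noise, we show that the minimax $\mathbb L_p$-risk over $\beta\in\mathcal B$ and an anisotropic Hölder class is of order

$$\psi_{N_{\mathcal B}}(\alpha)+\omega ,$$

where $\psi_N(\alpha)$ is the classical rate for $N$ observations. This rate is attained without knowing the smoothness $\alpha$. To our knowledge, no such characterization was available for general convex sets.

Several ingredients come from earlier work. The relation between minimax risk, least Fisher information and a principal eigenvalue is due to (Brown, 1971), (Levit, 1980) and (Bickel, 1981). Deriving a score from a least informative law goes back to (Huber, 1964). Convex losses are used against corruptions independent of the design in (d'Orsi, Novikov & Steurer, 2021). The modulus $\omega$ and its affine estimator follow (Donoho, 1994), and the bandwidth rule is that of (Goldenshluger & Lepski, 2011). We also borrow conditioning on a randomized response (Tian & Taylor, 2018) and the use of a fresh subsample at each iteration (Jain, Netrapalli & Sanghavi, 2013). The new steps are a convex score with dimension-free bounds for every convex set (Proposition 2.2) and its use to reduce (1) to a regression with a nearly linear link (Propositions 2.3 and 2.6).

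The risk of an estimator $\widetilde f$ is

$$\mathcal R_p^{(q)}[\widetilde f,f]=\big(\mathbb E\|\widetilde f-f\|_p^q\big)^{1/q},\qquad 1\le p\le\infty,\quad 1\le q<\infty,$$

where $\|\cdot\|_p$ is taken over the whole cube. We denote by $|\cdot|$ the Euclidean norm, by $|\cdot|_1$ the $\ell_1$-norm and by $\mathbb B_1$ its unit ball. For a random variable $\xi$, $\|\xi\|_{(q)}=(\mathbb E|\xi|^q)^{1/q}$. The vector $\gamma$ is standard Gaussian in $\mathbb R^n$.

**Assumption 1** *The $\zeta_i$ are independent and centered, and for a known $P>0$ one of the following holds:*

*(a) $\mathbb E\exp(|\zeta_i|/P)\le2$ for all $i$;*

*(b) $\|\zeta_i\|_{(q\vee2)}\le P$ for all $i$, and $\operatorname{rank}\mathbf U\le n/2$.*

Section 2 constructs the estimator and proves the auxiliary results. Section 3 contains the oracle inequality, the adaptive rate, the lower bound and three examples.

## 2. Preliminaries

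### 2.1 Selection Rule

The functional $N$ is translation invariant and decreases as $\Theta$ grows. For a subspace it equals the codimension, because $-d^2/dy^2+y^2$ has lowest eigenvalue 1. Hence $0\le N(\Theta)\le n$. Dilating the test function gives $N(s\Theta)\ge s^{-2}N(\Theta)$ for $s\ge1$.

The procedure takes as inputs a nonempty closed convex *working set* $\Theta$, a number $\sigma\ge1$ and an integer $\mathbf l\ge1$. Put $N=N(\Theta)$. Fix $u$ for which the integral in (2) is at most $N+1$, and let $\theta_0$ be the projection of $\int y\,u^2(y)dy$ onto $\Theta$. Write

$$\mathsf d(y)=\operatorname{dist}(\theta_0+y,\Theta),\qquad W=\mathsf d^2 .$$

The function $\mathsf d$ is convex and 1-Lipschitz, and $\mathsf d(0)=0$. Therefore

$$\mathsf d(sy+ty')\le s\,\mathsf d(y)+t\,\mathsf d(y')\qquad(s,t\ge0,\ s+t\le1). \tag{4}$$

If $N<4$, set $\widehat f^\circ=0$. Otherwise proceed as follows.

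*Projection kernels.* Let $\mathcal H=\{1,\frac12,\frac14,\dots\}^{d_2}$ and $V_h=\prod_jh_j$. Partition the cube into boxes with sides $h_j$. Let $\Pi_h$ be the orthogonal projection onto the functions that are polynomials of degree less than $\mathbf l$ in each variable on each box. Its kernel $K_h(t,x)$ vanishes unless $t$ and $x$ lie in the same box, and $|K_h|\le\kappa/V_h$ with $\kappa=\mathbf l^{2d_2}$. Thus $\Pi_h$ has norm at most $\kappa$ on every $\mathbb L_p$. Also $\Pi_h\Pi_\eta=\Pi_{h\vee\eta}$, where the maximum is coordinatewise. Put

$$A(h,\nu)=\frac1{\sqrt{\nu V_h}}\quad(p<\infty),\qquad A(h,\nu)=\sqrt{\frac{\log(e/V_h)}{\nu V_h}}\quad(p=\infty).$$

*Score.* Independently of the data and of each other, draw variables $a_1,\dots,a_n$ with logistic density $\ell(x)=e^{-x}/(1+e^{-x})^2$ and labels $b_1,\dots,b_n$ with $\mathbb P(b_i=k)=\pi_k=2^{-k-1}$, $k\ge0$. Let $\rho$ be the convex function of Proposition 2.2, and let $[\cdot]_M$ denote truncation to $[-M,M]$. Set

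$$S_i=\Big[\partial_i\rho\big(\tau\{\delta(Y-\theta_0)+a\}\big)\Big]_M,\qquad \widehat\lambda=-2\sum_{i:\,b_i=0}S_i\frac{\ell'(a_i)}{\ell(a_i)} . \tag{5}$$

The absolute constants $\tau$ and $M$ are fixed in Proposition 2.3. The constant $\delta\le\min(1/4,1/\sigma)$ and the constant $\Lambda$ below are fixed in the proof of Proposition 2.6.

*Iteration.* Let $N_k=\pi_kN$, $k^*=\max\{k:N_k\ge1\}$ and $g_{k^*+1}=0$. For $k=k^*,\dots,1$, write $g=g_{k+1}$ and $\mathcal H_k=\{h\in\mathcal H:A(h,N_k)\le1\}$. With the convention $1/0=0$, define

$$\widehat G_h=\Pi_hg+\frac1{\pi_k\widehat\lambda}\sum_{i:\,b_i=k}S_i\,\frac{\ell(a_i+g(T_i))}{\ell(a_i)}\,K_h(T_i,\cdot), \tag{6}$$

$$\Gamma(h)=\max_{\eta\in\mathcal H_k}\Big[\|\widehat G_{h\vee\eta}-\widehat G_\eta\|_p-2\Lambda A(\eta,N_k)\Big]_+,\qquad \widehat h\in\arg\min_{h\in\mathcal H_k}\big\{\Gamma(h)+2\Lambda A(h,N_k)\big\}, \tag{7}$$

and $g_k=[\widehat G_{\widehat h}-\int\widehat G_{\widehat h}]_{2\delta}$. The estimator of $f^\circ$ is $\widehat f^\circ=g_1/\delta$.

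*Mean level.* If $\omega=1$, put $\widehat\mu=0$. Otherwise $\omega\mathbf 1$ is a boundary point of the convex set $\{y:\operatorname{dist}(y,\mathbf U(\mathcal B-\mathcal B))\le1\}$, which contains the unit ball. A supporting hyperplane gives $w\in\mathbb R^n$ with

$$\langle w,\mathbf 1\rangle=1,\qquad |w|+\sup_{\beta,\widetilde\beta\in\mathcal B}\langle w,\mathbf U(\beta-\widetilde\beta)\rangle=\omega. \tag{8}$$

Fix $\beta_0\in\mathcal B$ and put $\widehat\mu=\langle w,Y-\mathbf U\beta_0\rangle$. The final estimator is $\widehat f=\widehat\mu+\widehat f^\circ$.

**Remark 2.1** *The procedure never estimates $\beta$. By Jensen's inequality, averaging over $(a,b)$ removes the randomization without increasing the risk. We make no claim about the cost of computing $\rho$.*

### 2.2 Auxiliary Lemmas

In this subsection we translate $\Theta$ so that $\theta_0=0$, and $Z$ has density $u^2$. The risk increases with $q$, so we take $q\ge2$. Until Proposition 2.6, the constants $c,C$ are absolute and $C_q$ depends only on $q$.

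**Proposition 2.2** *If $N\ge4$, there is $\rho\in C^2(\mathbb R^n)$ such that, for all $y$,*

$$0\preceq\nabla^2\rho(y)\preceq I,\qquad \Delta\rho(y)\ge\tfrac34N-\tfrac18W(y),\qquad |\nabla\rho(y)|^2+\Delta\rho(y)\le C\big(N+W(y)\big). \tag{9}$$

*Proof.* Let $W_R$ be the squared distance to $\Theta\cap\{|y|\le R\}$. Then $W_R\ge W$, with equality on $\{|y|\le R\}$. The operator $-\Delta+W_R$ has compact resolvent, and its lowest eigenvalue $E_R\ge N$ is simple with a positive eigenfunction $e^{-\chi}$ (Reed & Simon, 1978, Chapter XIII). By elliptic regularity $\chi\in C^2$, and

$$\Delta\chi=E_R-W_R+|\nabla\chi|^2. \tag{10}$$

We first show that $0\preceq\nabla^2\chi\preceq I$, by the method of (Brascamp & Lieb, 1976). Let $\mathcal C_t$ be the class of positive log-concave functions $\varphi\in\mathbb L_2$ such that $e^{t|y|^2/2}\varphi$ is log-convex. Both $W_R$ and $|y|^2-W_R$ are convex, the latter being a supremum of affine functions. So multiplication by $e^{-sW_R}$ maps $\mathcal C_1$ into $\mathcal C_{1+2s}$.

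The Gaussian convolution $e^{s\Delta}$ maps $\mathcal C_t$ into $\mathcal C_{t/(1+2st)}$. Log-concavity follows from Prékopa's theorem. Log-convexity follows by completing the square, since mixtures of log-convex functions are log-convex. As $(1+2s)/(1+2s(1+2s))\le1$, the operator $e^{s\Delta}e^{-sW_R}$ preserves $\mathcal C_1$.

Starting from $e^{-|y|^2/2}$, Trotter's formula and the spectral theorem show that $e^{-\chi}$ is an $\mathbb L_2$-limit of elements of $\mathcal C_1$. Along a subsequence the convergence holds almost everywhere. The midpoint convexity inequalities pass to the limit, and they hold everywhere by continuity. This proves the Hessian bounds.

Now put $\rho_R(y)=16\,\mathbb E\chi(x)$ with $x=(y+Z)/4$, so that $0\preceq\nabla^2\rho_R\preceq I$. Fix $y$ and take $R$ so large that $|x|\le R$ almost surely. By (4),

$$\mathbb EW_R(x)\le\frac{W(y)+\mathbb EW(Z)}8\le\frac{W(y)}8+\frac N4 .$$

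With $G=\mathbb E|\nabla\chi(x)|^2$, equation (10) gives

$$\Delta\rho_R(y)\ge\tfrac34N-\tfrac18W(y)+G .$$

On the other hand, integration by parts gives

$$\Delta\rho_R(y)=-8\int\Big\langle\nabla\chi\Big(\frac{y+z}4\Big),\nabla u(z)\Big\rangle u(z)\,dz\le8\sqrt{2NG}\le\frac G2+64N .$$

Hence $G\le128N+W(y)/4$. Since $|\nabla\rho_R(y)|^2\le16G$, the function $\rho_R$ satisfies (9) at $y$.

Convolution with the smooth density $u^2$ bounds the third derivatives of $\rho_R$ uniformly in $R$. By the Arzelà–Ascoli theorem, a subsequence of $\rho_R-\rho_R(0)$ converges in $C^2$ on compact sets as $R\to\infty$. The limit satisfies (9). ∎

Put $\phi=\delta f^\circ$ and $X_i=\phi(T_i)+a_i$. The $X_i$ are i.i.d. and centered, with density $\bar\ell(x)=\int\ell(x-\phi(t))dt$. The expression in braces in (5) equals $\vartheta+X$, where

$$\vartheta=\delta(\mathbf U\beta+\bar f\mathbf 1+\zeta-\theta_0). \tag{11}$$

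The vector $\vartheta$ is independent of $(T,a,b)$. In this subsection we condition on it and treat it as deterministic. Define

$$r_{m,v}(x)=\frac{\partial_v^m\,\ell(x-v)}{\bar\ell(x)},\qquad \Psi(v)=\sum_{i=1}^nS_i\,r_{0,v}(X_i).$$

The next result says that the random function $\Psi$ is nearly affine near 0, with slope at least of order $N$.

**Proposition 2.3** *There are absolute constants $\tau,M,c_1,C_1>0$ with the following property. Let $N\ge4$, $\delta\le1/4$ and $\mathsf d(\vartheta)\le\sqrt N$. Then there is an event $\mathcal E$, determined by $X$, with $\mathbb P(\mathcal E^c)\le C_qN^{-q/2}$, on which*

$$|S|^2\le C_1N,\qquad \Psi'(0)\ge c_1N,\qquad \sup_{|v|\le4\delta}|\Psi'(v)-\Psi'(0)|\le C_1\delta N .$$

The proof uses two lemmas.

**Lemma 2.4** *Let $\xi$ have independent centered coordinates with $\mathbb E\xi_i^4\le s^4$. Then, for any value of $N$,*

$$\mathbb EW(\xi)\le C(1+s^4)(N+1).$$

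*Proof.* For a deterministic diagonal matrix $D$, put $m(t)=\mathbb EW(Z+\sqrt tD\gamma)$ and $e_D^2=\sum_iD_i^4\int(\partial_iu)^2$. The heat equation, integration by parts in $z$ and the identity $|\nabla W|^2=4W$ give

$$m'(t)=-\sum_iD_i^2\,\mathbb E\int\partial_iW(z+\sqrt tD\gamma)\,u(z)\,\partial_iu(z)\,dz\le2e_D\sqrt{m(t)} .$$

Thus $\sqrt{m(1)}\le\sqrt{N+1}+e_D$. By Jensen's inequality and the choice of $\theta_0$, we have $\mathbb EW(\mathbb EZ+D\gamma)\le m(1)$ and $|\mathbb EZ|^2=W(\mathbb EZ)\le N+1$. Hence

$$\|\mathsf d(D\gamma)\|_{(2)}\le2\sqrt{N+1}+e_D .$$

Now let $\widetilde\xi$ be an independent copy of $\xi$, and take $D_i=\sqrt{\pi/2}\,|\xi_i-\widetilde\xi_i|$, independent of $\gamma$. Jensen's inequality, applied to $\widetilde\xi$ and then to the $|\gamma_i|$, gives

$$\mathbb EW(\xi)\le\mathbb EW(\xi-\widetilde\xi)\le\mathbb EW(D\gamma).$$

Since $\mathbb Ee_D^2\le Cs^4(N+1)$, the result follows. ∎

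**Lemma 2.5** *If $F$ is locally Lipschitz with a polynomially bounded gradient, then*

$$\|F(X)-\mathbb EF(X)\|_{(q)}\le C_q\big\||\nabla F(X)|\big\|_{(q)}.$$

*The same holds with $a$ in place of $X$.*

*Proof.* Both $\ell$ and $\bar\ell$ lie between absolute multiples of $e^{-|x|}$. The Poincaré inequality of the Laplace law is stable under bounded perturbations and under products (Bakry, Gentil & Ledoux, 2014, Chapter 4). This gives the case $q=2$. For centered $F$, applying that case to $|F|^{q/2}$ yields

$$\|F\|_{(q)}^q\le\|F\|_{(q/2)}^q+Cq^2\|F\|_{(q)}^{q-2}\big\||\nabla F|\big\|_{(q)}^2 .$$

Induction on $\lceil\log_2q\rceil$ completes the proof. ∎

*Proof of Proposition 2.3.* We have $\ell'(x)=-\tanh(x/2)\ell(x)$. Hence, for $|v|\le1$, we have $e^{-2}\le r_{0,v}\le e^2$. For $m=1,2$, the function $r=r_{m,v}$ satisfies $|r|+|r'|\le C$ and $\mathbb Er(X_i)=0$. Fix an absolute $t_0\in(0,1]$ with $t_0|r'|\le1/2$. For $|t|\le t_0$, apply $r$ coordinatewise and put

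$$y_t=\tau\big(\vartheta+X+t\,r(X)\big),\qquad F(t)=\rho(y_t).$$

If $\tau\le1/2$, then (4) and Lemma 2.4 give $\mathbb EW(y_t)\le C\tau^2N$. Fix $\tau$ so that this is at most $N$. By (9),

$$N/2\le\mathbb E\Delta\rho(y_t)\le CN. \tag{12}$$

Lemma 2.5 gives $\|[\mathsf d(y_t)-\sqrt N]_+\|_{(q)}\le C_q$. By (9), it follows that $\||\nabla\rho(y_t)|\|_{(q)}\le C_q\sqrt N$. A second use of Lemma 2.5 gives

$$\|F(t)-\mathbb EF(t)\|_{(q)}\le C_q\sqrt N. \tag{13}$$

Since $r_{m,v}\bar\ell=-(r_{m-1,v}\bar\ell)'$, integration by parts in each $X_i$ gives

$$\mathbb EF'(t)=\tau^2\sum_i\mathbb E\Big[\partial_{ii}\rho(y_t)\big(1+tr'(X_i)\big)r_{m-1,v}(X_i)\Big].$$

Every $\partial_{ii}\rho$ is nonnegative. By (12), we therefore have $\mathbb EF'(t)\ge cN$ if $m=1$, and $|\mathbb EF'(t)|\le CN$ if $m=2$. Moreover $F$ is convex, so

$$\frac{F(0)-F(-t_0)}{t_0}\le F'(0)\le\frac{F(t_0)-F(0)}{t_0}.$$

The mean of each quotient is an average of $\mathbb EF'(t)$, and its fluctuation is controlled by (13).

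Let $\widetilde S=\nabla\rho(y_0)$, and define $\widetilde\Psi$ as $\Psi$ with $\widetilde S$ in place of $S$. Then $F'(0)=\tau\widetilde\Psi^{(m)}(v)$. We obtain absolute constants $c_2,C_2>0$ such that, for $|v|\le1$,

$$\big\|[c_2N-\widetilde\Psi'(0)]_+\big\|_{(q)}+\big\|[|\widetilde\Psi''(v)|-C_2N]_+\big\|_{(q)}\le C_q\sqrt N .$$

By the inequalities of Minkowski and Markov, outside an event of probability at most $C_qN^{-q/2}$,

$$\widetilde\Psi'(0)\ge\frac{c_2N}2,\qquad\int_{-4\delta}^{4\delta}|\widetilde\Psi''|\le8\delta(C_2+1)N,\qquad\mathsf d(y_0)\le2\sqrt N .$$

The last inequality and (9) give $|S|^2\le|\widetilde S|^2\le CN$. Also $|S-\widetilde S|_1\le|\widetilde S|^2/M$. Hence $|\Psi^{(m)}-\widetilde\Psi^{(m)}|\le CN/M$ on $[-1,1]$ for $m=1,2$. Choosing $M$ so that this is at most $c_2N/4$ finishes the proof. ∎

Define the oracle quantity

$$\mathcal O(f,N)=\inf_{h\in\mathcal H}\big\{\|f-\Pi_hf\|_p+A(h,1+N)\big\}.$$

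It is at least $(1+N)^{-1/2}$.

**Proposition 2.6** *If $f\in\mathcal F$ and $\mathsf d(\vartheta)\le\sqrt N$, then, conditionally on $\vartheta$,*

$$\mathcal R_p^{(q)}[\widehat f^\circ,f^\circ]\le C\,\mathcal O(f,N),$$

*where $C$ depends only on $p,q,\mathbf l,d_2,\sigma$.*

We need the following standard bound on the stochastic terms.

**Lemma 2.7** *Let $\nu\ge1$, and let $T_1,T_2,\dots$ be finitely many independent variables with densities at most $e^2$ on the cube. Let the functions $w_i$ satisfy $\max_i\|w_i\|_\infty\le C_3/\nu$ and $\sum_i\|w_i\|_\infty^2\le C_3/\nu$. Put*

$$\xi_h=\sum_i\big\{w_i(T_i)K_h(T_i,\cdot)-\mathbb E\,w_i(T_i)K_h(T_i,\cdot)\big\}.$$

*There are $\Lambda$ and $C$, depending only on $p,q,\mathbf l,d_2,C_3$, such that*

$$\Xi=\max_{h:\,A(h,\nu)\le1}\big[\|\xi_h\|_p-\Lambda A(h,\nu)\big]_+\quad\text{satisfies}\quad\|\Xi\|_{(q)}\le C\nu^{-1/2}.$$

*Proof.* The case $p<2$ follows from the case $p=2$. Write $A=A(h,\nu)\le1$ and $D=1/V_h$. We claim that

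$$\mathbb P\big(\|\xi_h\|_p>\Lambda A(1+y)\big)\le CD^{-q}e^{-y},\qquad y\ge0. \tag{14}$$

Let $2\le p<\infty$. Rosenthal's inequality at each point gives

$$\mathbb E\|\xi_h\|_p\le C\{(D/\nu)^{1/2}+(D/\nu)^{1-1/p}\}\le CA .$$

Each summand has norm at most $B=CD^{1-1/p}/\nu\le CAD^{-1/p}$. Let $p'$ be the conjugate exponent. Interpolation and duality give $\|\Pi_h\varphi\|_2\le CD^{1/2-1/p}\|\varphi\|_{p'}$, so

$$s^2:=\sup_{\|\varphi\|_{p'}\le1}\operatorname{Var}\int\varphi\,\xi_h\le CA^2D^{-2/p}.$$

Talagrand's inequality for independent summands (Klein & Rio, 2005) states that

$$\mathbb P\big(\|\xi_h\|_p>2\mathbb E\|\xi_h\|_p+C(s\sqrt x+Bx)\big)\le e^{-x}.$$

Taking $x=D^{1/p}(1+y)$ proves (14).

Let $p=\infty$. Since $\xi_h$ is a polynomial on each box, $\|\xi_h\|_\infty$ is at most $C$ times the maximum of $|\xi_h|$ over $\mathbf l^{d_2}D$ fixed points. At each point, both the variance and the summands are bounded by $CD/\nu$. Bernstein's inequality with $x=(q+1)(1+y)\log(eD)$ and a union bound give (14).

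Integrating (14) and summing over $h$ gives $\|\Xi\|_{(q)}\le C\sum_{h\in\mathcal H}V_hA(h,\nu)\le C\nu^{-1/2}$. ∎

*Proof of Proposition 2.6.* The case $N<4$ is trivial, so let $N\ge4$.

*Step 1: the subsamples.* For $0\le k\le k^*$, put $\Psi_k(v)=\pi_k^{-1}\sum_{b_i=k}S_ir_{0,v}(X_i)$. Condition on $X$ and work on $\mathcal E$. For $m=1,2$ and $|v|\le1$, the difference $\Psi_k^{(m)}(v)-\Psi^{(m)}(v)$ is a sum of independent centered terms. They are bounded by $C/\pi_k$ and have total variance at most $CN/\pi_k$. By Bernstein's inequality, the $q$-norm of the difference is at most $CN/\sqrt{N_k}$. The same bound therefore holds for

$$\sup_{|v|\le4\delta}|\Psi_k'(v)-\Psi'(v)|\le|\Psi_k'(0)-\Psi'(0)|+\int_{-4\delta}^{4\delta}|\Psi_k''-\Psi''| .$$

Similarly, $\sum_{b_i=k}S_i^2$ has mean at most $C_1N_k$, and its deviation has $q$-norm at most $C\sqrt{N_k}$.

Given $(X,b)$, the vector $S$ is fixed and the $T_i$ are independent, with densities

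$$t\mapsto\ell(X_i-\phi(t))/\bar\ell(X_i)\le e^2. \tag{15}$$

Since $a_i=X_i-\phi(T_i)$, the conditional mean of $\widehat\lambda$ is $\int\Psi_0'(\phi(t))dt$. On $\mathcal E$, Hoeffding's inequality bounds the $q$-norm of its deviation by $C\sqrt N$.

For $k\ge1$, let $\mathcal E_k$ be the part of $\mathcal E$ on which

$$\sum_{b_i=k}S_i^2\le2C_1N_k,\qquad\max_{j\in\{0,k\}}\sup_{|v|\le4\delta}|\Psi_j'(v)-\Psi'(v)|\le\delta N,\qquad\Big|\widehat\lambda-\int\Psi_0'(\phi)\Big|\le\delta N .$$

Markov's inequality gives $\mathbb P(\mathcal E_k^c)\le CN_k^{-q/2}$, with $C$ depending on $q$ and $\delta$. Require $(C_1+2)\delta\le c_1/2$. Then, on $\mathcal E_k$,

$$\widehat\lambda\ge c_1N/2,\qquad\sup_{|v|\le4\delta}\big|\Psi_k'(v)/\widehat\lambda-1\big|\le C_4\delta, \tag{16}$$

where $C_4=2(2C_1+3)/c_1$ is absolute.

*Step 2: one iteration.* Condition on $X$, $b$ and all $T_i$ with $b_i\ne k$. This determines $\mathcal E_k$, $\widehat\lambda$ and $g=g_{k+1}$. The remaining $T_i$ are still independent with densities (15). Work on $\mathcal E_k$. By (6) and (15), the conditional mean of $\widehat G_h$ is $\Pi_hG$, where

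$$G=g+\Psi_k(\phi-g)/\widehat\lambda .$$

Since $|\phi-g|\le4\delta$, (16) gives

$$G=\phi+\Psi_k(0)/\widehat\lambda+\varepsilon,\qquad|\varepsilon|\le C_4\delta\,|\phi-g|\ \text{ pointwise}. \tag{17}$$

The ratios in (6) are at most $e$. So Lemma 2.7 applies to $\xi_h=\widehat G_h-\Pi_hG$, with $\nu=N_k$ and an absolute $C_3$. This fixes $\Lambda$.

If $h,\eta\in\mathcal H_k$, then $h\vee\eta\in\mathcal H_k$ and $\Pi_{h\vee\eta}G-\Pi_\eta G=\Pi_\eta(\Pi_hG-G)$. Hence $\Gamma(h)\le\kappa\|G-\Pi_hG\|_p+2\Xi$. Comparing both estimators with $\widehat G_{h\vee\widehat h}$ and using (7), we get

$$\|\widehat G_{\widehat h}-\widehat G_h\|_p\le2\Gamma(h)+4\Lambda A(h,N_k).$$

Therefore

$$\|\widehat G_{\widehat h}-G\|_p\le(2\kappa+1)\|G-\Pi_hG\|_p+5\Lambda A(h,N_k)+5\Xi .$$

The projections preserve constants, so (17) gives

$$\|G-\Pi_hG\|_p\le\|\phi-\Pi_h\phi\|_p+(1+\kappa)\|\varepsilon\|_p .$$

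Centering removes constants and has norm at most 2, and truncation does not increase the distance to $\phi$. Hence

$$\|g_k-\phi\|_p\le2\|\widehat G_{\widehat h}-G\|_p+2\|\varepsilon\|_p .$$

Fix $\delta$ as the largest number satisfying the earlier requirements and $2C_4\delta\{(2\kappa+1)(\kappa+1)+1\}\le1/2$. On $\mathcal E_k$ we obtain

$$\|g_k-\phi\|_p\le\tfrac12\|g_{k+1}-\phi\|_p+C\big\{\|f-\Pi_hf\|_p+A(h,N_k)+\Xi\big\}.$$

This also holds for $h\notin\mathcal H_k$, because then $A(h,N_k)>1$, while $|g_k-\phi|\le1$ always.

*Step 3: summation.* Put $\epsilon_k=\big\|\|g_k-\phi\|_p\big\|_{(q)}$. Steps 1 and 2 give

$$\epsilon_k\le\tfrac12\epsilon_{k+1}+C2^{k/2}\mathcal O(f,N).$$

The series $\sum_k2^{-k}2^{k/2}$ converges, and $2^{-k^*}\epsilon_{k^*+1}\le4/N$. Hence $\epsilon_1\le C\mathcal O(f,N)$. Dividing by $\delta$ completes the proof. ∎

The next two results serve the lower bound. For a random vector $Q$ with density $\varrho$, write $J_i=\int(\partial_i\varrho)^2/\varrho$ and $J(Q)=\sum_iJ_i$. We use two classical facts: $J$ does not increase under convolution, and the entropy of $Q+\sqrt t\gamma$ has derivative $J(Q+\sqrt t\gamma)/2$ (de Bruijn's identity). Mutual information is denoted by $I(\cdot\,;\cdot)$.

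**Proposition 2.8** *Let $J^*(\Theta)$ be the infimum of $J(\theta+\gamma)$ over bounded random vectors $\theta\in\Theta$ independent of $\gamma$. Then*

$$\tfrac45N(\Theta)\le J^*(\Theta)\le4N(\Theta).$$

By (Brown, 1971), $n-J(\theta+\gamma)$ is the Bayes quadratic risk for estimating $\theta$ from $\theta+\gamma$. By the minimax theorem (Le Cam, 1986, Chapter 2), $J^*(\Theta)$ is thus $n$ minus the minimax risk over $\Theta$. The upper bound is an instance of the regularization estimate for the heat flow in (Ambrosio, Gigli & Savaré, 2008). We give a direct proof.

*Proof.* Let $Q=\theta+\gamma$ have density $\varrho$. Then $-\nabla\log\varrho(Q)=\mathbb E[\gamma|Q]=Q-\mathbb E[\theta|Q]$. Since $\mathbb E[\theta|Q]\in\Theta$, we have $\mathbb EW(Q)\le J(Q)$. Using smooth cut-offs of $\sqrt\varrho$ in (2) gives $N\le J(Q)/4+J(Q)$.

Conversely, let $Z$ have density $u^2$ for any $u$ admissible in (2), and let $\theta$ be the projection of $Z$ onto $\Theta$. Write $\gamma=(\gamma_1+\gamma_2)/\sqrt2$ with independent standard Gaussian vectors, and put $Q_1=Z+\gamma_2/\sqrt2$. The squared norm of the mean of a law is at most twice its Kullback divergence from $\mathcal N(0,I)$. By symmetry between $\gamma_1$ and $\gamma_2$,

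$$J(Q)=2\,\mathbb E\big|\mathbb E[\gamma_2|Q]\big|^2\le4I(\gamma_2;Q)\le4I(\gamma_2;Q_1)+4I(\gamma_2;Q\,|\,Q_1).$$

De Bruijn's identity gives $I(\gamma_2;Q_1)\le J(Z)/4=\int|\nabla u|^2$. Given $(\gamma_2,Q_1)$, the law of $Q$ is $\mathcal N(Q_1+\theta-Z,I/2)$. Comparison with $\mathcal N(Q_1,I/2)$ gives

$$I(\gamma_2;Q\,|\,Q_1)\le\mathbb E|\theta-Z|^2=\int Wu^2 .$$

Taking the infimum over $u$ finishes the proof. ∎

**Lemma 2.9** *Let $Q=\theta+\gamma$ be as above and independent of $T$, and let $f\in\mathcal F$. Then*

$$I\big(T;\,Q+(f(T_i))_{i\le n}\big)\le C\|f\|_2^2\,J(Q),$$

*with $C$ absolute.*

*Proof.* Let $e_i$ be the $i$-th basis vector and $\chi=-\log\varrho$. Since $\nabla^2\chi=I-\operatorname{Cov}(\theta|Q)$, we have $\partial_{ii}\chi\le1$. For $|v|\le1$, put $\mathcal L(y)=\chi(y+ve_i)-\chi(y)$. Then

$$\operatorname{KL}\big(\varrho(\cdot-ve_i),\varrho\big)=\int(\mathcal L-1+e^{-\mathcal L})\varrho .$$

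Where $\mathcal L\le2$, the bracket is at most $C(1-e^{-\mathcal L/2})^2$, and

$$\int(1-e^{-\mathcal L/2})^2\varrho=\int\big(\sqrt\varrho-\sqrt{\varrho(\cdot+ve_i)}\big)^2\le v^2J_i/4 .$$

Where $\mathcal L>2$, the bound $\mathcal L\le v\partial_i\chi+1/2$ forces $v\partial_i\chi>3/2$. There the bracket is at most $\mathcal L\le(v\partial_i\chi)^2$. So the divergence is at most $Cv^2J_i$.

Write $Y=Q+(f(T_i))_{i\le n}$. By the chain rule and the independence of the $T_i$,

$$I(T;Y)\le\sum_iI\big(T_i;Y\,|\,(T_j)_{j\ne i}\big)\le\sum_i\mathbb E\operatorname{KL}\big(\varrho(\cdot-f(T_i)e_i),\varrho\big)\le C\|f\|_2^2J(Q).\qquad∎$$

**Lemma 2.10** *If $E$ is a subspace of dimension at most $n/2+1$ and $s\ge1$, then $1+N(E+sn\mathbb B_1)\ge cn/s^2$, with $c>0$ absolute.*

*Proof.* By dilation we may take $s=1$. We may also assume $n\ge30$. Let $\Theta=E+n\mathbb B_1$, so that $\Theta-\theta_0\subset2\Theta$.

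A vector of $n\mathbb B_1$ lies within $\sqrt{10n}$ of a vector with at most $\lceil n/10\rceil$ nonzero coordinates. Hence $2\Theta$ lies within $2\sqrt{10n}$ of a union of at most $2^n$ subspaces, each of codimension at least $n/3$.

Apply the bound $\mathbb P(\chi_m^2\le xm)\le(ex)^{m/2}$ with $x=2^{-12}/e$. With probability at least $1/2$, the vector $\gamma$ is at distance at least $\sqrt{xn/3}$ from all these subspaces. Thus $\mathbb EW(t\gamma)\ge n$ for a large absolute $t$, and Lemma 2.4 gives the result. ∎

## 3. Main Results

### 3.1 Oracle Inequality

**Theorem 3.1** *Let $1\le p\le\infty$, $1\le q<\infty$ and $f\in\mathcal F$, and let $n$, $d_1$ and $\mathbf U$ be arbitrary.*

*(i) Take any working set $\Theta$, any $\sigma\ge1$, any $\beta$, and any noise vector independent of $T$. With $N=N(\Theta)$ and $\Theta_\sigma=\theta_0+\sigma(\Theta-\theta_0)$,*

$$\mathcal R_p^{(q)}[\widehat f^\circ,f^\circ]\le C\,\mathcal O(f,N)+4\,\mathbb P\Big(\operatorname{dist}(\mathbf U\beta+\bar f\mathbf 1+\zeta,\Theta_\sigma)>\sigma\sqrt N\Big)^{1/q},$$

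*where $C$ depends only on $p,q,\mathbf l,d_2,\sigma$.*

*(ii) Under Assumption 1, one can choose $\Theta$ and $\sigma$ from $(\mathbf U,\mathcal B,P)$ so that, for all $\beta\in\mathcal B$,*

$$\mathcal R_p^{(q)}[\widehat f^\circ,f^\circ]\le C\,\mathcal O(f,N_{\mathcal B}),$$

$$\mathcal R_p^{(q)}[\widehat f,f]\le C\inf_{h\in\mathcal H}\big\{\|f-\Pi_hf\|_p+A(h,1+N_{\mathcal B})\big\}+C\omega,$$

*where $C$ depends only on $p,q,\mathbf l,d_2,P$.*

**Remark 3.2** *As in Theorem 3.1 of (Kouakou & Yodé, 2020), the bound balances a bias against a stochastic term over anisotropic bandwidths. We use projection kernels instead of convolution kernels, which allows the loss to cover the whole cube. The constant in (ii) is free of $n$, $d_1$, $\mathbf U$, $\mathcal B$ and $\beta$, and there is no logarithmic remainder.*

*Proof.* (i) Suppose that the distance in the statement is at most $\sigma\sqrt N$. Then (11) gives $\mathsf d(\vartheta/(\delta\sigma))\le\sqrt N$. Since $\delta\sigma\le1$, (4) gives $\mathsf d(\vartheta)\le\sqrt N$. On this event, apply Proposition 2.6 conditionally on $\zeta$. On its complement, use $|\widehat f^\circ-f^\circ|\le4$.

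(ii) We may take $q\ge2$.

Under Assumption 1(a), choose $\Theta=\Theta_{\mathcal B}$. We may assume $N\ge4$. We first show that every nonnegative convex function $\Phi$ satisfies

$$\mathbb E\Phi\big(\zeta/(4P)\big)\le\mathbb E\Phi(a). \tag{18}$$

Let $\xi=(\zeta-\widetilde\zeta)/(2P)$, where $\widetilde\zeta$ is an independent copy of $\zeta$. Let the $\eta_i$ be independent Bernoulli$(1/2)$ variables. By Jensen's inequality,

$$\mathbb E\Phi\big(\zeta/(4P)\big)\le\mathbb E\Phi(\xi/2)\le\mathbb E\Phi\big((\eta_i\xi_i)_i\big).$$

The variables $\eta_i\xi_i$ are symmetric, and $\mathbb P(|\eta_i\xi_i|>t)\le e^{-t}\le\mathbb P(|a_i|>t)$. The average of $\Phi$ over coordinate signs is nondecreasing in the absolute value of each coordinate. This proves (18).

By Lemma 2.4, $\mathbb E\,\mathsf d(a)\le C_5\sqrt N$ with $C_5$ absolute. Apply (18) to $\Phi=[\mathsf d-C_5\sqrt N]_+^q$ and use Lemma 2.5. We get

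$$\mathbb P\Big(\mathsf d\big(\zeta/(4P)\big)>(C_5+1)\sqrt N\Big)\le C_qN^{-q/2}.$$

Take $\sigma=1+4P(C_5+1)$. Since $\mathbf U\beta+\bar f\mathbf 1\in\Theta$, (4) bounds the distance in (i) by $4P\,\mathsf d(\zeta/(4P))$. The remainder in (i) is therefore at most $CN^{-1/2}\le C\mathcal O(f,N)$.

Under Assumption 1(b), let $E$ be the span of $\mathbf 1$ and the columns of $\mathbf U$. Choose $\Theta=E+(P+1)n\mathbb B_1$ and $\sigma=1$. By Rosenthal's inequality, the probability in (i) is at most

$$\mathbb P\big(|\zeta|_1>(P+1)n\big)\le Cn^{-q/2}.$$

Lemma 2.10 gives $1+N(\Theta)\ge cn$, while $N_{\mathcal B}\le n$. The bound for $\widehat f^\circ$ follows in this case too.

It remains to treat the mean level. If $\omega=1$, then $|\widehat\mu-\bar f|\le\omega$. Otherwise,

$$\widehat\mu-\bar f=\langle w,\mathbf U(\beta-\beta_0)\rangle+\sum_iw_i\big(f^\circ(T_i)+\zeta_i\big).$$

By (8) and Rosenthal's inequality, $\|\widehat\mu-\bar f\|_{(q)}\le C\omega$. ∎

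### 3.2 Adaptive Estimation

We now apply the oracle inequality to Hölder classes and show that the resulting rate is sharp.

**Definition 3.3** *Let $\alpha\in(0,\infty)^{d_2}$ and $L>0$, and let $m_j$ be the largest integer strictly below $\alpha_j$. The class $H_{d_2}(\alpha,L)$ consists of the $f\in\mathcal F$ such that, for every $j$, the derivatives $\partial_j^mf$, $1\le m\le m_j$, are bounded by $L$, and*

$$|\partial_j^{m_j}f(t+ze_j)-\partial_j^{m_j}f(t)|\le L|z|^{\alpha_j-m_j}$$

*whenever both points lie in the cube.*

With $1/\bar\alpha=\sum_j1/\alpha_j$, put

$$\psi_N(\alpha)=\Big(\frac1{N+e}\Big)^{\frac{\bar\alpha}{2\bar\alpha+1}}\quad(p<\infty),\qquad\psi_N(\alpha)=\Big(\frac{\log(N+e)}{N+e}\Big)^{\frac{\bar\alpha}{2\bar\alpha+1}}\quad(p=\infty).$$

In the next two theorems, suprema are over $\beta\in\mathcal B$ and $f\in H_{d_2}(\alpha,L)$.

**Theorem 3.4** *Let Assumption 1 hold. For every $\alpha\in(0,\mathbf l]^{d_2}$ and $L>0$, the estimators of Theorem 3.1(ii) satisfy*

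$$\sup\mathcal R_p^{(q)}[\widehat f^\circ,f^\circ]\le C\psi_{N_{\mathcal B}}(\alpha),\qquad\sup\mathcal R_p^{(q)}[\widehat f,f]\le C\big\{\psi_{N_{\mathcal B}}(\alpha)+\omega\big\},$$

*where $C$ depends only on $p,q,\mathbf l,d_2,P,\alpha,L$.*

*Proof.* The operator $\Pi_h$ is a product of uniformly bounded one-dimensional projections. Telescoping this product and applying Taylor's formula in each direction gives $\|f-\Pi_hf\|_\infty\le CL\sum_jh_j^{\alpha_j}$.

Write $\psi=\psi_{N_{\mathcal B}}(\alpha)$, and let $h_j$ be the largest power of $1/2$ with $h_j^{\alpha_j}\le\psi$. Then $V_h\ge2^{-d_2}\psi^{1/\bar\alpha}$, so $A(h,1+N_{\mathcal B})\le C\psi$. Theorem 3.1(ii) gives the result. ∎

**Theorem 3.5** *Let $\zeta$ be standard Gaussian, $1\le p\le\infty$ and $q\ge1$. For all $n$, $d_1$, $\mathbf U$ and $\mathcal B$,*

$$\inf_{\widetilde f}\sup\mathcal R_p^{(q)}[\widetilde f,f^\circ]\ge c\,\psi_{N_{\mathcal B}}(\alpha),\qquad\inf_{\widetilde f}\sup\mathcal R_p^{(q)}[\widetilde f,f]\ge c\big\{\psi_{N_{\mathcal B}}(\alpha)+\omega\big\},$$

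*where $c>0$ depends only on $d_2,\alpha,L$.*

**Remark 3.6** *For Gaussian noise, Theorems 3.4 and 3.5 determine the minimax risk up to constants, for every sample size, design matrix and convex constraint. Adaptation to $(\alpha,L)$ costs only a constant factor. The estimator uses $\mathcal B$ and $P$, and adaptation to these is not claimed.*

*Proof.* Write $N=N_{\mathcal B}$ and $\psi=\psi_N(\alpha)$. By Proposition 2.8, there is a bounded random vector $\theta\in\Theta_{\mathcal B}$ with $J(\theta+\gamma)\le4(N+1)$. Put $\theta^*=(\theta+\mathbf U\beta_0)/2$. Then $\theta^*\in\mathbf U\mathcal B+[-\frac12,\frac12]\mathbf 1$, and

$$J(\theta^*+\gamma)=4J(\theta+2\gamma)\le16(N+1).$$

Divide the $j$-th side of the cube into $\lceil16\psi^{-1/\alpha_j}\rceil$ equal parts. This gives $D\ge16\psi^{-1/\bar\alpha}$ boxes. Fix a smooth function $\varphi$, compactly supported in the open cube and odd about its center, with $\|\varphi\|_\infty=1$. Let $\varphi_1,\dots,\varphi_D$ be its rescaled copies on the boxes. For a small $c_0>0$, define a family $\mathcal G$ as follows.

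* If $p<\infty$, take the functions $c_0\psi\sum_k\pm\varphi_k$, with signs in a Varshamov–Gilbert code of size at least $2^{D/8}$ and Hamming separation at least $D/8$.
* If $p=\infty$, take the $D$ functions $c_0\psi\varphi_k$.

In both cases $|\mathcal G|\ge4$, and the elements of $\mathcal G$ have mean zero and are $cc_0\psi$-separated in $\mathbb L_p$. For $c_0$ small, $\mu+g\in H_{d_2}(\alpha,L)$ whenever $g\in\mathcal G$ and $|\mu|\le1/2$.

Draw $g$ uniformly from $\mathcal G$, independently of $(\theta^*,\gamma,T)$, and let $Y=\theta^*+\gamma+(g(T_i))_{i\le n}$. This is a mixture of admissible models in which $f^\circ=g$. The law of $g(T_1)$ is the same for all $g\in\mathcal G$, so $Y$ is independent of $g$. By Lemma 2.9,

$$I(g;T,Y)=I(g;T\,|\,Y)\le I(T;Y\,|\,g)\le C(N+1)\max_{g\in\mathcal G}\|g\|_2^2 .$$

For $p<\infty$, this is at most $Cc_0^2(N+1)\psi^2\le Cc_0^2D$. For $p=\infty$, it is at most

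$$Cc_0^2(N+1)\psi^2/D\le Cc_0^2\log(N+e)\le C'c_0^2\log D .$$

Choose $c_0$ so that the information is at most $\frac14\log|\mathcal G|$. By Fano's inequality (Tsybakov, 2009, Chapter 2), every rule for identifying $g$ errs with probability at least $1/4$. This proves the first bound.

Centering an estimator of $f$ gives an estimator of $f^\circ$ with at most twice the risk. So it remains to obtain the term $\omega$. By (3), there are $\beta,\widetilde\beta\in\mathcal B$ with $|\omega\mathbf 1-\mathbf U(\beta-\widetilde\beta)|\le2$. The models $(\beta,f\equiv0)$ and $(\widetilde\beta,f\equiv\omega)$ are at Kullback divergence at most 2. The two-point bound gives a risk of at least $c\omega$. ∎

We finish by evaluating the rate in three cases. Below, $\asymp$ hides absolute constants. Each stated rate is attained under Assumption 1 and is optimal for Gaussian noise.

**Corollary 3.7**

*(i) Let the entries of $\mathbf U$ be i.i.d. uniform on $[0,1]$, let $\mathcal B=\mathbb R^{d_1}$, and let $1\le d_1\le cn$ for a small absolute $c>0$. With probability at least $1-2e^{-cn}$, we have $1+N_{\mathcal B}\asymp n$ and $\omega\asymp\sqrt{d_1/n}$. Given such $\mathbf U$, the rate for $f$ is $\psi_n(\alpha)+\sqrt{d_1/n}$.*

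*(ii) Let $\mathbf U=I_n$ and $\mathcal B=\{\beta:n^{-1}\sum_i|\beta_i|^r\le s^r\}$, with $r,s\ge1$. Then $1+N_{\mathcal B}\asymp1+n/s^2$, and the rate for $f^\circ$ is $\psi_{n/s^2}(\alpha)$.*

*(iii) Let $\mathbf U$ be any matrix with entries in $[-1,1]$, and let $\mathcal B\subset\{\beta:|\beta|_1\le\sqrt{n/\log(2d_1)}\}$. Then $1+N_{\mathcal B}\asymp n$, and the rate for $f^\circ$ is $\psi_n(\alpha)$.*

*Proof.* (i) We have $n-d_1-1\le N_{\mathcal B}\le n$. The matrix $\mathbf A$ with rows $(1,\sqrt{12}(U_i-\frac12\mathbf 1)')$ has independent isotropic sub-Gaussian rows. By (Vershynin, 2012, Theorem 5.39), its singular values lie in $[\sqrt n/2,2\sqrt n]$ with the stated probability.

The vectors $t\mathbf 1-\mathbf U\beta$, $\beta\in\mathbb R^{d_1}$, are exactly the vectors $\mathbf Ax$ with $x_0-\sqrt3\sum_{j\ge1}x_j=t$. Hence

$$\operatorname{dist}(t\mathbf 1,\mathbf U\mathbb R^{d_1})\asymp t\sqrt{n/(1+3d_1)},$$

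which gives the order of $\omega$.

(ii) We have $[-s,s]^n\subset\Theta_{\mathcal B}\subset2sn\mathbb B_1$. The first Dirichlet eigenvalue of the cube gives $N_{\mathcal B}\le n\pi^2/(4s^2)$. Lemma 2.10 gives the reverse bound.

(iii) Let $H=\sup_{\theta\in\Theta_{\mathcal B}}\langle\gamma,\theta-\theta_0\rangle$. The Gaussian maximal inequality gives $\mathbb EH\le2\sqrt2\,n+2\sqrt n\le5n$. Also $|\gamma|\,\mathsf d(6\gamma)\ge6|\gamma|^2-H$. Taking expectations and applying the Cauchy–Schwarz inequality gives $\mathbb EW(6\gamma)\ge n$. Lemma 2.4 then yields $1+N_{\mathcal B}\ge cn$. ∎

**Remark 3.8** *Case (i) is the design of (Kouakou & Yodé, 2020). The choices in Section 2.1 can be made measurably in $\mathbf U$ by the Jankov–von Neumann selection theorem, so the upper bound can be integrated over $\mathbf U$. For fixed $d_1$, this gives their adaptive rate uniformly in $\beta\in\mathbb R^{d_1}$ and for every $q$, together with its sup-norm analogue. The noise needs only $q\vee2$ moments and need not be symmetric. In case (ii), every observation has its own nuisance parameter. Case (iii) needs neither exact sparsity nor an eigenvalue condition.*
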